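# Coordination of Multiple Robots along Given Two-Way Paths: Makespan Bounds and Inapproximability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long it takes to move $n$ robots along given paths when a vertex holds one robot, two robots cannot swap along an edge, and robots may wait anywhere. We assume that each source and target lies only on its own robot's path, so a solution always exists. Let $C$ be the largest number of paths through a vertex and $D$ the largest path length. The optimal makespan lies between $\Omega(C+D)$ and $O(CD)$. For packets that can wait in queues, the lower bound is attainable.

For robots, we show that the upper bound is nearly tight. Makespan $\Omega(CD/\log C)$ can be necessary whenever $D\ge 40\ln C$. On the 2D grid, $\Omega(CD/\log^2 C)$ can be necessary when $D\ge3C$. A polynomial gap to $C+D$, with a small exponent, remains for unique shortest paths in graphs of maximum degree 3.

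The optimum is also hard to approximate on the 2D grid. With $k$ turns per path, a factor of $2^{\Omega(k)}$ is NP-hard for every large fixed $k$. The Exponential Time Hypothesis excludes a factor of $n^{c/\log\log n}$ for some $c>0$. In contrast, if no grid edge is used in both directions, there is an $O(k+1)$-approximation.

## 1 Introduction

Guided vehicles and trains often receive their paths first and their timetables afterwards, as do robots under decoupled planning. The second step is *multi-robot motion planning with given paths* (MRMP-GP). Abrahamsen, Geft, Halperin and Ugav [1] analyzed when its feasibility can be decided efficiently. They singled out the vertex multiplicity and the number of turns as parameters, and bi-directional edges and blocking targets as sources of hardness. They also proposed studying the makespan, since a fast algorithm for it could strengthen multi-agent path finding solvers.

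We take up this question for instances with *private endpoints*, where no source or target lies on another robot's path. Feasibility is then trivial, since the robots can move one after another. In scheduling terms, these are unit-time job shops with blocking and without swaps [12].

Two classical models bracket the problem. If packets can wait in edge queues, the theorem of Leighton, Maggs and Rao [10] gives makespan $O(C+D)$, even with queues of constant size. If they cannot wait at all once started, Busch, Magdon-Ismail, Mavronicolas and Spirakis [3] show that a greedy $O(CD)$ schedule is optimal in the worst case, and that the optimum is hard to approximate. Their lower bounds rely on the ban on waiting. A robot may wait as long as it likes, but it blocks its vertex meanwhile.

Related scheduling results allow jobs to step aside. Disser, Klimm and Lübbecke [5] study two-way traffic on a line with turnouts. For acyclic job shops with unlimited storage and arbitrary processing times, Mastrolilli and Svensson [13] prove nearly logarithmic hardness of approximation, close to the known upper bound.

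| Model | Paper | Graph and paths | Worst-case makespan |
|---|---|---|---|
| Edge queues | [10] | general | $\Theta(C+D)$ |
| No waiting | [3] | general | $\Theta(CD)$ |
| Robots | **here** | general, $D\ge40\ln C$ | $\Omega(CD/\log C)$ |
| Robots | **here** | grid, $O(\log C)$ turns, $D\ge3C$ | $\Omega(CD/\log^2C)$ |
| Robots | **here** | degree 3, unique shortest paths | $\ge(C+D)^{1+1/3000}$ |
| Robots | **here** | one-way grid, $k$ turns | $\le D+O((k+1)C)$ |

**Table 1.** Comparison with earlier bounds. In the first two rows, $C$ counts paths per edge. The other rows assume private endpoints.

**Contribution.** We show that, in the worst case, waiting saves at most a logarithmic factor over the greedy bound (Theorem 4). Our main result is that the optimal makespan on the 2D grid is NP-hard to approximate within any constant. Under the Exponential Time Hypothesis (ETH), it cannot be approximated within an almost polynomial factor (Theorem 6).

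Bi-directional edges are responsible. On grids with $k$ turns per path, the achievable approximation ratio is at most linear in $k$ without them (Theorem 3). With them it is at least exponential in $k$, unless P = NP. The main tool is a counting lemma that limits what a schedule can gain by reordering robots.

These constructions use paths that are not shortest, a feature that [1] identifies as undesirable. We therefore give a separate argument showing that the $O(C+D)$ bound fails polynomially even for unique shortest paths (Theorem 9).

## 2 Problem Definition and Assumptions

**MRMP-GP.** Each of $n$ robots $r$ has a simple path $\pi(r)$ in an undirected graph $W$ and starts at its first vertex. Throughout the paper, endpoints are private: the first and last vertices of $\pi(r)$ lie on no other path.

In each step of a *schedule*, every robot stays put or advances one edge. Two robots may not occupy one vertex simultaneously or exchange positions in one step. The *makespan* is the time at which the last robot reaches its target, and OPT is the minimum makespan.

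A schedule is *strict* if different robots never occupy the same vertex at times differing by at most 1. A strict schedule can be serialized into the single moves of [1]. Our lower bounds apply to all schedules, and every schedule we construct is strict. Hence all results hold under either convention.

**Parameters.** The *vertex multiplicity* $C$ is the maximum number of paths through a vertex, and $D$ is the maximum number of edges of a path. Clearly $\mathrm{OPT}\ge\max(C,D)$. On the grid, the *turn number* is the maximum number of corners of a path. An instance is *one-way* if no edge is traversed in both directions. We write $\overline Q$ for the reverse of a path $Q$.

**Lemma 1.** *Let $Q=q_1,\dots,q_m$, with $m\ge2$, be a subpath of $\pi(r)$, and let $r'\ne r$.*

*(a) If $Q$ is a subpath of $\pi(r')$, the two robots visit $q_1$ and $q_m$ in the same order.*

*(b) If $\overline Q$ is a subpath of $\pi(r')$, the two robots are never on $Q$ simultaneously.*

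*Proof.* (a) The robot that visits $q_j$ first has reached $q_{j+1}$ by the time the other reaches $q_j$. Apply induction on $j$.

(b) Consider the first time both robots are on $Q$. One has just entered at its own end, so $r$ has the smaller index. Neither can leave $Q$ while this holds. The first step that destroys the inequality is a collision or a swap. ∎

## 3 Algorithms

We start with the greedy method of [3], in the form needed later. If the $i$-th vertex of $\pi(r)$ is the $i'$-th vertex of another path $\pi(r')$, we call $(r',i-i')$ an *offset* of $r$.

**Lemma 2.** *If every robot has at most $K$ distinct offsets, there is a strict schedule of makespan at most $D+3K$. In particular, $\mathrm{OPT}\le3CD$.*

*Proof.* Choose departure times one robot at a time, and let each robot move without stopping. An offset excludes at most three departure times, so one of $0,\dots,3K$ is available. We can always take $K=(C-1)(D-1)$. ∎

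Now consider a one-way grid instance with turn number $k$. We combine modular timetables, as used for straight tracks in [4], with Gyárfás's argument for coloring multiple intervals [7].

**Timetables.** Let $A=\{0,2,6\}$ and $B=\{4,8,10\}$ in $\mathbb Z_{12}$. Every even residue is a difference of two elements of $A$, and also of two elements of $B$. We can therefore choose residues $f(y)$ and $g(x)$ with
$$f(y)\pm y\in A,\qquad g(x)\pm x\in B .$$
A robot moving horizontally in direction $\varepsilon\in\{\pm1\}$ will pass $(x,y)$ at a time congruent to $f(y)+\varepsilon x$. A robot moving vertically in direction $\varepsilon'$ will pass it at a time congruent to $g(x)+\varepsilon' y$.

After departing, a robot stops only at corners, where it waits at most 11 steps to meet the next congruence. This fixes its timetable up to a shift by a multiple of 12.

**Choosing the shifts.** Call a violation of strictness a *conflict*. Suppose two robots pass straight through a common vertex. If they cross, their times differ by
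$$(f(y)-\varepsilon' y)-(g(x)-\varepsilon x)\in A-B .$$
This is a nonzero even residue, so they do not conflict. If they are collinear, they move in the same direction and keep their time difference until one reaches a corner. It therefore suffices to avoid conflicts at corners.

An *incidence* consists of a corner of one robot and another robot visiting that vertex. Both robots occupy the vertex for at most 12 instants, so an incidence excludes at most three relative shifts.

Any $m$ robots have at most $mkC$ incidences among themselves, so one of them takes part in at most $2kC$. Remove such robots repeatedly, and then choose their shifts in reverse order. Each robot finds a valid shift among its first $6kC+1$. We obtain the following.

**Theorem 3.** *For a one-way grid instance with private endpoints and turn number $k$, a strict schedule of makespan $D+O((k+1)C)$ can be found in polynomial time. It is an $O(k+1)$-approximation.*

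## 4 Lower Bounds

**Theorem 4.** *There are instances with private endpoints, vertex multiplicity $C$ and path lengths at most $D$, as follows.*

*(i) For every $C\ge2$ and $D\ge40\ln C$, there is one with $\mathrm{OPT}=\Omega(CD/\log C)$.*

*(ii) For every sufficiently large power of two $C$ and every $D\ge3C$, there is one on the 2D grid with turn number $O(\log C)$ and $\mathrm{OPT}=\Omega(CD/\log^2C)$.*

Part (i) rests on the same observation as the familiar fact that jobs cannot change order in a flow shop with blocking [8].

*Proof of (i).* Let $d=\lceil16\ln C\rceil$ and $L=\lfloor(D-1)/d\rfloor\ge2$. By Hoeffding's inequality, two random binary words of length $d$ differ in fewer than $d/4$ places with probability at most $e^{-d/8}\le C^{-2}$. Hence there are $C$ words with pairwise distance at least $d/4$.

Take disjoint paths $Q_1,\dots,Q_d$ with $L$ vertices each. Join both ends of $Q_j$ to both ends of $Q_{j+1}$. For each word, create a robot with private endpoints that traverses $Q_1,\dots,Q_d$. Its $j$-th bit determines its direction on $Q_j$.

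By Lemma 1, robots enter $Q_j$ at distinct times and leave it in the same order. Leaving $Q_j$ means entering $Q_{j+1}$, so the order is the same for all $j$. Consecutive robots in this order have opposite directions on at least $d/4$ paths. Thus some $Q_j$ changes direction at least $(C-1)/4$ times. By Lemma 1(b), each change separates two consecutive entries by at least $L$ steps. Therefore $\mathrm{OPT}\ge(C-1)L/4$. ∎

Our grid constructions contain long detours, on which robots can wait and overtake one another. The next lemma accounts for all such reordering.

**Serial instances.** A *serial instance* has distinct vertices $z_0,\dots,z_d$ and an alphabet $\Sigma$. For each $i\in\{1,\dots,d\}$, a letter specifies a *route* from $z_{i-1}$ to $z_i$. Every robot travels from $z_0$ to $z_d$ according to a word $w\in\Sigma^d$, and different robots have different words.

Fix an integer $L\ge2$. Each $z_i$ has a *lobby*, which is a set of at most $p$ vertices containing $z_i$. Two letters *clash* if, in every stage, their routes have the following property when read from either end. For some path $Q$ with at least $L$ vertices, one route begins with vertices of that end's lobby followed by $Q$. The other begins with vertices of the same lobby followed by $\overline Q$.

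Give each letter a weight $\omega(\sigma)\ge0$. A robot with word $w$ has weight $\omega(r)=\prod_i\omega(w_i)$.

**Lemma 5.** *Suppose every clash-free set of letters has total weight at most $s$. Then every schedule of makespan $T$ satisfies*
$$\sum_r\omega(r)\le(d+1)\Big(\frac TL+1\Big)\Big(s^d+p\max_r\omega(r)\Big).$$

*Proof.* Discard every robot that is in a lobby at some time in $[0,T]$ divisible by $L$. There are at most $(d+1)(T/L+1)p$ such robots, which accounts for the second term.

*Blocks.* Rank the remaining robots by the order in which they visit $z_i$, and let $\rho_i(r)$ be the rank of $r$. The robots visiting $z_i$ during a time interval $(mL,(m+1)L)$ form a *block*. A block is an interval of ranks, and there are at most $T/L+1$ blocks at $z_i$.

Two robots in one block cannot have clashing letters in stage $i+1$. Otherwise, at time $(m+1)L$, each would be fewer than $L$ steps past $z_i$ and outside the lobby. Both would then be on $Q$, contrary to Lemma 1(b). Considering time $mL$ gives the same conclusion for stage $i$.

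*Threads.* Fix a stage $i$ and a letter $\sigma$. By Lemma 1(a), the map $\rho_{i-1}(r)\mapsto\rho_i(r)$ is increasing on the robots using that route. Extend it to an increasing bijection $\varphi_{i,\sigma}:\mathbb R\to\mathbb R$.

A *thread* of a word $w$ is a real sequence $x_0,\dots,x_d$ with $x_i=\varphi_{i,w_i}(x_{i-1})$. Any one coordinate determines the thread, and the threads of $w$ are totally ordered coordinatewise. The ranks of a robot form a thread of its word.

For a robot $r$, let $b_i$ be the first rank of its block at $z_i$. For each $i$, consider the thread of its word with $x_i=b_i$. The largest of these $d+1$ threads satisfies
$$b_j\le x_j\le\rho_j(r)\qquad\text{for every }j .$$
Thus $\lfloor x_j\rfloor$ identifies the block of $r$ at $z_j$. *Charge* $r$ to its block at some $z_i$ for which this thread has $x_i=b_i$.

*Counting.* Fix a block at $z_i$. All robots charged to it have the same $x_i$. Reveal their letters in the order
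$$w_{i+1},\dots,w_d,\ w_i,\dots,w_1 .$$
When we reveal $w_j$ with $j>i$, the earlier letters determine $x_{j-1}$ and hence the robot's block at $z_{j-1}$. When $j\le i$, they determine $x_j$ and hence its block at $z_j$.

In both cases, the next letter lies in a clash-free set determined by the earlier letters. The robots charged to the block therefore have total weight at most $s^d$. Summing over all blocks proves the lemma. ∎

**The grid gadget.** Fix integers $N,h\ge2$, and put $L=2h$ and $M=4N+4$. We describe paths by their endpoints and corners. For distinct $u,v\in\{1,\dots,N\}$, define:

- the *hairpin* $F_u$: $(4u,1),(4u,h),(4u+1,h),(4u+1,1)$, which has $L$ vertices;
- the *bridge* $B_{uv}$: $(4u+1,1),(4u+2,1),(4u+2,h+1),(4v+2,h+1),(4v+2,1),(4v+1,1)$;
- the *low exit* from $v$: $(4v,1),(4v,0),(M,0)$;
- the *high exit* from $v$: $(4v,1),(4v-1,1),(4v-1,h+2),(M-1,h+2),(M-1,0),(M,0)$.

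Note that $B_{vu}=\overline{B_{uv}}$. There are two kinds of letters, each with a half-route from $(0,0)$ to $(M,0)$.

- The *vertex letter* $[u]$ follows row 0 to $(4u+1,0)$ and steps up. It then follows $\overline{F_u}$ and the high exit from $u$.
- The *arc letter* $[u,v]$ follows row 0 to $(4u,0)$ and steps up. It then follows $F_u$, $B_{uv}$ and $\overline{F_v}$. It ends with the low exit from $v$ if $u<v$, and with the high exit from $v$ if $u>v$.

These paths are simple. For $u<v$, the low exit lies to the right of the initial part in row 0. For $u>v$, the high exit passes around the bridge.

The full route is the half-route followed by the reverse of its mirror image in the line $x=M$. It ends at $(2M,0)$, has length $O(h+N)$, and has at most 32 corners.

Place $d$ translated copies in series, with $z_i=(2Mi,0)$. The $j$-th robot starts at $(-j,-1)$, steps up, and follows row 0 to $z_0$. After $z_d$, it follows row 0 and steps down to $(2Md+j,-1)$. Endpoints are private, the turn number is at most $32d+2$, and path lengths are at most $2n+O(d(h+N))$.

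The lobby of $z_i$ consists of the vertices of row 0 within distance $M$ of it, so we can take $p=8N+9$. We have two kinds of clashes:

- $[u,v]$ clashes with $[u]$, by taking $Q=F_u$;
- $[u,v]$ clashes with $[v,u]$, by taking $Q=F_uB_{uv}\overline{F_v}$.

The mirror images supply the required paths at the other end.

*Proof of Theorem 4(ii).* Take $N=2$, $\Sigma=\{[1,2],[2,1]\}$ and $d=\log_2C$. Create one robot for every word. Since $D\ge3C$ and $C$ is large, we can choose $h=\Theta(D/d)$ with all path lengths at most $D$.

Give both letters weight 1. They clash, so $s=1$, and Lemma 5 gives $C\le26(d+1)(T/L+1)$. Hence $T=\Omega(CD/d^2)$. ∎

## 5 Hardness Results

ETH [9] implies that 3SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

**Theorem 6.** *There is a constant $c>0$ such that the following hold for MRMP-GP on 2D grids with private endpoints.*

*(i) For every sufficiently large fixed $k$, it is NP-hard to approximate OPT within $2^{ck}$ on instances with turn number at most $k$.*

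*(ii) Under ETH, no polynomial-time algorithm approximates OPT within $n^{c/\log\log n}$, even on instances with turn number $O(\log n)$.*

We use the following consequence of the PCP theorem [15, 6]. For some constant $\delta\in(0,1)$, it is NP-hard to distinguish between two cases for a 5-regular graph $G$:

- **Yes:** $G$ is 3-colorable.
- **No:** every assignment of three colors leaves at least a $\delta$ fraction of the edges monochromatic.

**From colorings to independent sets.** Let $H$ have vertex set $V(G)\times\mathbb Z_3$. Join $(v,a)$ to $(v,b)$ for $a\ne b$, and to $(v',a)$ for $vv'\in E(G)$. Then $H$ is 7-regular and has $N=3|V(G)|$ vertices, which we number $1,\dots,N$.

A proper 3-coloring $\chi$ of $G$ gives the proper 3-coloring $(v,a)\mapsto a+\chi(v)$ of $H$.

Conversely, an independent set of $H$ is a proper partial coloring of $G$. If it leaves $j$ vertices uncolored, any extension has at most $5j$ monochromatic edges. In the No case, the independence number therefore satisfies
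$$\alpha(H)\le(1-\delta/2)N/3 .$$

**Robots and paths.** We use the grid gadget. The alphabet consists of the $N$ vertex letters and the $7N$ arc letters $[u,v]$ with $uv\in E(H)$. The clashes listed above form the graph obtained by subdividing each edge of $H$ twice, as in Poljak's reduction [16].

Let $d=19m$ for a positive integer $m$. Create one robot for every word with exactly $7m$ arc letters and $12m$ vertex letters. Then
$$N^d\le n\le(8N)^d .$$
The construction occupies $X=2Md+2n+1$ columns, and we set $h=18nX$. The instance can be built in time polynomial in $n$, and $D=O(dL)$. Put
$$\theta=(1/3)^{7m}(2/3)^{12m}.$$

**Lemma 7.** *In the Yes case, there is a strict schedule of makespan $O(d^2L/\theta)$.*

*Proof.* Fix a proper 3-coloring of $H$. A robot *fits* a vector $a\in\mathbb Z_3^d$ if, in every stage $i$, it uses one of the following:

- an arc letter $[u,v]$ where $u$ has color $a_i$;
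- a vertex letter $[u]$ where $u$ does not have color $a_i$.

Each robot fits a uniformly random vector with probability $\theta$. Which vectors it fits depends only on the kind of letter and the color of $u$ in each stage. There are at most $6^d$ such patterns. Hence $\lceil2d/\theta\rceil$ independent vectors miss some robot with probability at most $6^de^{-2d}<1$.

Fix vectors that miss no robot, and assign each robot to a vector it fits. We move the resulting groups one after another. Since endpoints are private, it remains to move one group in time $O(dL)$.

Within a group, every column is traversed in only one direction. To see this, consider the first half of stage $i$, in the gadget's coordinates. If $u$ has color $a_i$, columns $4u,4u+1,4u+2$ are traversed up, down and up, respectively. Otherwise, they are traversed down, up and down. Here we use that adjacent vertices have different colors. Columns $4u-1$ are always traversed up, and column $M-1$ down. The second half is symmetric.

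In rows $2,\dots,h-1$, all motion is vertical. Two robots of the group thus have at most one offset per column arising from these rows. The rows $0,1,h,h+1,h+2$ contribute at most five more per column. Each robot has at most $6nX$ offsets, so Lemma 2 moves the group in time $D+18nX=O(dL)$. ∎

**Lemma 8.** *Let $\gamma=\delta/38$. In the No case,*
$$\mathrm{OPT}\ge\frac{e^{\gamma d}L}{4(d+1)^2\theta}.$$

*Proof.* Give arc letters weight 1 and vertex letters weight 6. Consider a clash-free set of letters. Let $S$ be the set of vertices whose vertex letters are absent, and let $e(S)$ be the number of edges inside $S$.

Every arc letter in the set starts in $S$, and each edge supplies at most one arc letter. The set therefore has weight at most
$$6(N-|S|)+7|S|-e(S)=6N+|S|-e(S)\le6N+\alpha(H).$$
The last inequality follows by deleting an endpoint of every edge inside $S$. Thus Lemma 5 applies with
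$$s=6N+(1-\delta/2)N/3=(1-\gamma)\,19N/3 .$$

Let $T=\mathrm{OPT}$. We have $T\ge L$ and
$$p\max_r\omega(r)\le(8N+9)6^d\le(6N)^d\le s^d .$$
Hence Lemma 5 gives
$$\sum_r\omega(r)\le4(d+1)\frac TL\,s^d .$$
On the other hand,
$$\theta\sum_r\omega(r)=\binom{19m}{7m}\Big(\frac{7N}3\Big)^{7m}\Big(\frac{12N}3\Big)^{12m}\ge\frac{(19N/3)^d}{d+1},$$
because the middle expression is the largest term in the binomial expansion of $(7N/3+12N/3)^d$. Combine the two bounds and use $1-\gamma\le e^{-\gamma}$. ∎

*Proof of Theorem 6.* The bounds in Lemmas 7 and 8 differ by a factor of $\Omega(e^{\gamma d}/d^4)$. The hidden constant is independent of $G$, so this factor is $2^{\Omega(d)}$ for large $d$.

For (i), let $d$ be the largest multiple of 19 with $32d+2\le k$. Since $d$ is fixed, the reduction takes polynomial time.

For (ii), start with a 3SAT formula on $\nu$ variables, so that $N=\nu^{O(1)}$. Take $d=19\lceil\sqrt\nu\rceil$. Then $d\le\log_2n=O(d\log\nu)$, and consequently
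$$d=\Omega(\log n/\log\log n).$$
For sufficiently small $c$, an $n^{c/\log\log n}$-approximation would distinguish the two cases. It would decide the formula in time $n^{O(1)}=2^{O(\sqrt\nu\log\nu)}$, contrary to ETH. ∎

## 6 Shortest Paths

Two shortest paths cannot leave a common vertex and later traverse an edge in opposite directions. The previous constructions are therefore unavailable. We instead accumulate a small slowdown over many length scales.

**Theorem 9.** *There are instances with arbitrarily large $C+D$ in which $W$ has maximum degree 3, endpoints are private, every given path is the unique shortest path between its endpoints, and*
$$\mathrm{OPT}\ge(C+D)^{1+1/3000}.$$

**The underlying graph.** Morgenstern [14] constructs connected, non-bipartite, 3-regular Ramanujan graphs of arbitrarily large girth. In these graphs, all adjacency eigenvalues other than 3 have absolute value at most $2\sqrt2$. Let $\Gamma=(V,E)$ be such a graph.

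A *transition* is a pair $(e,f)$ of directed edges such that $f$ starts where $e$ ends and $f\ne\overline e$. Its *opposite* is $(\overline f,\overline e)$. There are $3|V|$ opposite pairs.

An *$\ell$-walk* is a sequence $e_0,\dots,e_\ell$ whose consecutive pairs are transitions. A uniformly random $\ell$-walk is a stationary Markov chain on the directed edges, with a doubly stochastic matrix $P$. Its reverse is also uniformly distributed.

By Lubetzky and Peres [11, Proposition 3.1], $2P$ is unitarily similar to a block-diagonal matrix. One block is the scalar 2. Every other block is either $\pm1$ or an upper triangular $2\times2$ matrix whose diagonal entries have modulus $\sqrt2$ and whose remaining entry has modulus less than 4. If $J$ is the projection onto the constant vectors, it follows that
$$\|P^\ell-J\|\le(1+3\ell)2^{-\ell/2}\le10^{-6}\qquad(\ell\ge100).$$

The following is a version of the standard expander-walk estimate [2].

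**Lemma 10.** *Let $\ell\ge100$, and split a random $1000\ell$-walk into 1000 consecutive $\ell$-walks. Let $A_i$ be a set containing a fraction $q_i$ of all $\ell$-walks. The probability that the $i$-th piece lies in $A_i$ for every $i$ is at most*
$$\prod_i\big(\sqrt{q_i}+10^{-6}\big)^{1/2}.$$

*Proof.* Normalize inner products so that $\|\mathbf1\|=1$. Let $K_i(e,f)$ be the probability that an $\ell$-walk starting with $e$ lies in $A_i$ and ends with $f$.

Since $0\le K_i\le P^\ell$ entrywise, we have $\|K_i\|\le1$. The entries of $K_i\mathbf1$ lie in $[0,1]$ and have mean $q_i$, so $\|K_iJ\|\le\sqrt{q_i}$. Therefore
$$\|K_iP^\ell\|\le\sqrt{q_i}+10^{-6}.$$
All odd-numbered pieces lie in their sets with probability
$$\langle\mathbf1,(K_1P^\ell)(K_3P^\ell)\cdots(K_{999}P^\ell)\mathbf1\rangle\le\prod_{i\text{ odd}}\big(\sqrt{q_i}+10^{-6}\big).$$
By stationarity, the analogous bound holds for the even-numbered pieces. Take the geometric mean of the two bounds. ∎

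**Signal plans.** A *plan* declares, at every integer time, exactly one transition of each opposite pair to be *open*. A *passage* of a walk $e_0,\dots,e_\ell$ is a sequence of integers $j_0<\dots<j_\ell$ such that $(e_{i-1},e_i)$ is open at every integer of $[j_{i-1},j_i]$. Its *span* is $[j_0,j_\ell]$. A passage is *in* an interval if its span is contained in that interval.

**Lemma 11.** *Under any plan, passages of a walk and of its reverse have disjoint spans.*

*Proof.* Let $I_i$ be the interval that the first passage uses for the $i$-th transition. Let $I_i'$ be the interval that the second uses for its opposite. These intervals have integer endpoints and no common integer, so they are disjoint.

The intervals $I_i$ and $I_{i+1}$ meet, as do $I_i'$ and $I_{i+1}'$. Hence $I_i$ precedes $I_i'$ either for every $i$ or for none. In the first case, $i=\ell$ shows that the first passage ends before the second starts. In the other case, $i=1$ shows that the second ends before the first starts. ∎

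Set $\eta=10^{-12}$, $\ell_m=100\cdot1000^m$ and $\tau_m=1010^m/2$.

**Lemma 12.** *For every plan, every $m\ge0$ and every closed real interval of length $\tau_m$, at most an $\eta$ fraction of the $\ell_m$-walks have a passage in that interval.*

*Proof.* For $m=0$, no passage fits. Assume the claim for $m$, and write $\ell=\ell_m$ and $\tau=\tau_m$.

First consider an interval of length $2\tau$, and let $q$ be the fraction of $\ell$-walks with a passage in it. For at least a $2q-1$ fraction, both the walk and its reverse have one. By Lemma 11, one of these two passages lies in one half of the interval. The induction hypothesis gives $2q-1\le4\eta$, so
$$q\le\tfrac12+2\eta .$$

Now consider a passage of a $1000\ell$-walk in $[t,t+1010\tau]$. Let $c_i$ be the time at which its $i$-th piece ends. Put
$$x_0=0,\qquad x_i=\lfloor(c_i-t)/\tau\rfloor,\qquad u_i=x_i-x_{i-1}.$$
The $u_i$ are nonnegative integers with sum at most 1010. The $i$-th piece has a passage in $[t+x_{i-1}\tau,\ t+(x_i+1)\tau]$, an interval of length $(u_i+1)\tau$.

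Fix the sequence $(u_i)$. By Lemma 10, the fraction of walks satisfying all these conditions is at most $\prod_i\beta(u_i)$, where
$$\beta(0)=0.0015,\qquad\beta(1)=0.85,\qquad\beta(u)=1.001\quad(u\ge2).$$
These values come from the bounds $\eta$, $\frac12+2\eta$ and 1, respectively.

Since $\sum_i(1-u_i)\ge-10$, the sum over all admissible sequences is at most
$$20^{10}\Big(\sum_{u\ge0}\beta(u)\,20^{1-u}\Big)^{1000}\le20^{10}\cdot0.94^{1000}<\eta .\qquad∎$$

*Proof of Theorem 9.* Fix a large $m$, and let $d=\ell_m$ and $\tau=\tau_m$. Choose $\Gamma$ with girth greater than $2(d+3)$. Put
$$Z=|V|(\tau+1),\qquad L=10(\tau+1)(d+3)^2 .$$

*Choosing the walks.* Sample $Z$ independent, uniformly random $(d+2)$-walks. The *core* of such a walk is the $d$-walk obtained by removing its first and last edges.

There are $8^Z$ plans on the times $0,\dots,\tau$. By Lemma 12, the probability that some plan gives passages in $[0,\tau]$ to at least half of the cores is at most
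$$8^Z\,2^Z\,\eta^{Z/2}<1/2 .$$

Two sampled walks share an undirected edge with probability at most $(d+3)^2/|E|$. A given walk therefore shares an edge with at most $L/10$ others in expectation. Discard every walk that shares an edge with at least $L$ others. Applying Markov's inequality twice, we discard more than half of the walks with probability at most $1/5$.

We can thus fix a set of retained walks such that each edge lies on at most $L$ of them, and no plan gives all their cores passages in $[0,\tau]$.

*The instance.* Subdivide every edge of $\Gamma$ with $L$ new vertices. By the girth bound, each retained walk is a simple path, and we assign a robot to it. Attach its source as a new leaf to a subdivision vertex of its first edge. Attach its target in the same way on its last edge.

At most $L$ leaves are needed per edge, so they can be attached to distinct vertices. The resulting graph $W$ has maximum degree 3, and
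$$C\le3L/2,\qquad D\le(d+3)(L+1).$$
Its girth exceeds $2D$, so every given path is the unique shortest path between its endpoints.

*The makespan.* Suppose a schedule finishes by time $\tau L$. For a transition $(e,f)$, let $Q(e,f)$ consist of the subdivision vertices of $e$ and $f$ together with their common endpoint. Declare $(e,f)$ open at time $j$ if, at time $jL$, a robot whose core contains $(e,f)$ is on $Q(e,f)$. By Lemma 1(b), opposite transitions are never both declared open. Complete these declarations arbitrarily to a plan.

A robot spends at least $L$ consecutive instants on the subdivision vertices of each edge $e_i$ of its core. One of these instants has the form $j_iL$. The integers $j_0<\dots<j_d$ form a passage in $[0,\tau]$. This holds for every robot, a contradiction.

Hence $\mathrm{OPT}>\tau L$. Since $C+D\le2dL$, we obtain
$$\frac{\mathrm{OPT}}{C+D}\ge\frac{\tau}{2d}=\frac{1.01^m}{400},\qquad C+D=O(d^3\tau)=O(1010^{4m}).$$
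Finally, $\ln(1.01)/(4\ln1010)>1/3000$, which proves the theorem for large $m$. ∎

## 7 Conclusion

Private endpoints make MRMP-GP trivially feasible, but bi-directional edges still make its makespan large and hard to estimate. The optimum can be within a logarithmic factor of $CD$. Unless P = NP, no polynomial-time routine computes a lower bound that is always within a constant factor of it, even on grids. This limits the worst-case guarantees of the fixed-path subroutine proposed in [1]. On grids with few turns, one-way traffic removes both obstacles.

Several gaps remain. We do not know whether the logarithms in Theorem 4 can be removed, or whether approximation within some fixed power of $n$ is hard. Theorem 9 has a small exponent and uses graphs of size exponential in a power of $C+D$. The correct exponent for shortest paths, and the approximability of that case, are open.
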